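# A Short Proof of the Minimaxity Criterion for Sets of Linear Combinations of Restricted Location Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that independent observations have positive location parameters $\mu_1,\dots,\mu_k$ and known error densities with finite variances, and that $\boldsymbol\theta=\boldsymbol A^t\boldsymbol\mu$ is estimated under quadratic loss. Kubokawa and Strawderman (2011) proved that the uniform prior generalized Bayes estimator is minimax exactly when $\boldsymbol A\boldsymbol A^t$ has no positive off-diagonal entry, and that this condition is sufficient but not necessary for the truncated unbiased estimator. We give a short, self-contained proof of this theorem in full generality. The minimax value comes from an inclusion between two cubes, and the risk of each component is controlled by one conditional expectation on a level set. No limit of Bayes estimators, general minimax theorem or derivative is used. A separate argument recovers their criterion for general componentwise estimators under a chord condition, which their monotonicity hypothesis implies.

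*Key words and phrases:* Generalized Bayes estimator, level set, linear combination, location family, minimaxity, positive parameter, quadratic loss, truncated estimator.

## 1 Introduction

A lower bound on a location parameter leaves the minimax risk unchanged, and the posterior mean under the uniform prior on the half-line attains that risk. This goes back to Katz (1961) and Farrell (1964); see also Kubokawa (2004) and Marchand and Strawderman (2005). For a linear combination of several such parameters the biases can accumulate, and minimaxity can fail. Kubokawa (2012) determined when this happens for one combination, and Kubokawa and Strawderman (2011) did so for any number of combinations. Our purpose is to simplify the proof of the latter theorem.

To describe it, let $X_i=\mu_i+Z_i$ for $i=1,\dots,k$, where the $Z_i$ are independent with known densities $f_i$ and finite variances $\sigma_i^2$, and where $\boldsymbol\mu\in\Omega=(0,\infty)^k$. After subtracting a known constant from each observation, we may take $E[Z_i]=0$. For a real $k\times\ell$ matrix $\boldsymbol A$, an estimator of $\boldsymbol\theta=\boldsymbol A^t\boldsymbol\mu$ has risk $R(\boldsymbol\mu,\widehat{\boldsymbol\theta})=E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2$. Write $q_{ij}=(\boldsymbol A\boldsymbol A^t)_{ij}$. The unbiased estimator $\boldsymbol A^t\boldsymbol X$ has the constant risk
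$$
\rho=E\|\boldsymbol A^t\boldsymbol Z\|^2=\sum_i q_{ii}\sigma_i^2 .
$$
The generalized Bayes estimator for the uniform prior on $\Omega$ is $\widehat{\boldsymbol\theta}^{GB}=\boldsymbol A^t\widehat{\boldsymbol\mu}^{GB}$, where
$$
\widehat\mu_i^{GB}=\frac{\int_0^\infty u f_i(X_i-u)\,du}{\int_0^\infty f_i(X_i-u)\,du}=X_i+g_i(X_i),
\qquad g_i(x)=-E[Z_i\mid Z_i\le x]. \tag{1.1}
$$
The truncated estimator $\widehat{\boldsymbol\theta}^{TR}=\boldsymbol A^t\widehat{\boldsymbol\mu}^{TR}$ uses $\widehat\mu_i^{TR}=\max\{X_i,0\}$, which maximizes the likelihood over $[0,\infty)$ when $f_i$ is symmetric and unimodal. The theorem states that the condition
$$
(\mathbf{SC}):\qquad q_{ij}\le 0\quad\text{for all } i\ne j
$$
is necessary and sufficient for minimaxity of $\widehat{\boldsymbol\theta}^{GB}$, and sufficient but not necessary for minimaxity of $\widehat{\boldsymbol\theta}^{TR}$.

The original proof (Proposition 2.3 of Kubokawa and Strawderman (2011)) expands the risk in terms of componentwise risks and biases, and takes its two main ingredients from Kubokawa (2012).

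The first is that $\rho$ is the minimax value. This is obtained by the method of Girshick and Savage (1951): one computes Bayes estimators on growing boxes, rescales the parameter, proves that the estimators converge, and applies Fatou's lemma. Marchand and Strawderman (2012) gave a shorter deduction, but it rests on an existence theorem for least favorable sequences and on minimaxity in the unrestricted problem.

The second is that $\widehat\mu_i^{GB}$ has risk at most $\sigma_i^2$, with equality at $\mu_i=0$. The standard tool is the integral expression of risk difference (IERD) of Kubokawa (1994), which writes the difference of losses as a tail integral involving $g_i'$. The passage to the boundary of $\Omega$ also requires $g_i(Z_i)$ to be square integrable.

We keep the risk expansion and the boundary limit of Kubokawa and Strawderman, and prove both ingredients directly. The first becomes one chain of inequalities, valid for an arbitrary estimator. The second, including square integrability, comes from the identity $(z+b)^2-z^2=2\int_0^b(z+t)\,dt$. We use only Fubini's theorem, the convergence theorems and the triangle inequality.

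Section 2 contains the whole proof. Section 3, which is not needed for it, shortens the treatment of general and truncated estimators in Section 3 of the same paper. Section 4 gives concluding remarks.

## 2 Proof of the Criterion for Minimaxity

### 2.1 The minimax value

We write $E[Y;K]=E[Y\,I(K)]$, where $I(K)$ is the indicator of the event $K$.

**Lemma 2.1** *Every estimator satisfies $\sup_{\boldsymbol\mu\in\Omega}R(\boldsymbol\mu,\widehat{\boldsymbol\theta})\ge\rho$. Hence an estimator is minimax if and only if its risk is at most $\rho$ throughout $\Omega$.*

**Proof.** Put $\boldsymbol Y=\boldsymbol A^t\boldsymbol Z$ and $\boldsymbol b(\boldsymbol x)=\widehat{\boldsymbol\theta}(\boldsymbol x)-\boldsymbol A^t\boldsymbol x$, so that the estimation error is $\boldsymbol Y+\boldsymbol b(\boldsymbol Z+\boldsymbol\mu)$. On the event $K_n=\{\max_i|Z_i|\le n\}$, the random cube $\boldsymbol Z+(0,n^2+2n)^k$ contains the fixed cube $(n,n^2+n)^k$. Therefore, once $P(K_n)>0$,
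$$
\begin{aligned}
(n^2+2n)^k\sup_{\boldsymbol\mu\in\Omega}R(\boldsymbol\mu,\widehat{\boldsymbol\theta})
&\ge E\int_{(0,n^2+2n)^k}\|\boldsymbol Y+\boldsymbol b(\boldsymbol Z+\boldsymbol\mu)\|^2\,d\boldsymbol\mu\\
&\ge\int_{(n,n^2+n)^k}E\big[\|\boldsymbol Y+\boldsymbol b(\boldsymbol x)\|^2;K_n\big]\,d\boldsymbol x\\
&\ge n^{2k}\Big\{E\big[\|\boldsymbol Y\|^2;K_n\big]-\frac{\|E[\boldsymbol Y;K_n]\|^2}{P(K_n)}\Big\},
\end{aligned}
$$
where the last step completes the square in the nonrandom vector $\boldsymbol b(\boldsymbol x)$. Divide by $n^{2k}$ and let $n\to\infty$. Since $E[\boldsymbol Y]=\boldsymbol 0$, the expression in braces tends to $\rho$. The bound is attained by $\boldsymbol A^t\boldsymbol X$. ■

Randomized estimators are covered as well, since the last two inequalities hold for each fixed value of the randomizing variable.

### 2.2 The risk of a single component

We drop the index $i$ in this subsection. The function $g$ in (1.1) is defined on the open interval $J=\{x: P(Z\le x)>0\}$, which is unbounded above and contains $Z$ almost surely. It is continuous, being a ratio of indefinite integrals. It is nonincreasing, because raising $x$ adds to the average $E[Z\mid Z\le x]$ only values larger than those already present. Finally, $g(x)\to-E[Z]=0$ as $x\to\infty$, and so $g\ge0$.

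**Lemma 2.2** *For $\mu\ge0$, the variable $G=g(Z+\mu)$ is square integrable and $E[(Z+G)^2]\le\sigma^2$, with equality when $\mu=0$.*

**Proof.** Take $t>0$ with $P(G>t)>0$. By the properties above, there is a smallest $a\in J$ with $g(a)=t$, and $\{G>t\}=\{Z<a-\mu\}$ almost surely. In particular $a-\mu\in J$, and
$$
E[Z+t\mid G>t]=g(a)-g(a-\mu)\le0. \tag{2.1}
$$
For $G_n=\min\{G,n\}$, Fubini's theorem now gives
$$
E[(Z+G_n)^2]-\sigma^2=2E\int_0^{G_n}(Z+t)\,dt=2\int_0^nE[Z+t;\,G>t]\,dt\le0. \tag{2.2}
$$
Equality holds in (2.1) and (2.2) when $\mu=0$. By (2.2) and the triangle inequality, $\|G_n\|_{L^2}\le2\sigma$. Monotone convergence shows that $G\in L^2$. Hence $G_n\to G$ in $L^2$, and we may let $n\to\infty$ in (2.2). ■

### 2.3 The necessary and sufficient condition

For componentwise estimators $\widehat\mu_i=\widehat\mu_i(X_i)$ with finite risks, denote the bias and the gain over $X_i$ by
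$$
B_i(\mu_i)=E[\widehat\mu_i-\mu_i],\qquad D_i(\mu_i)=\sigma_i^2-E[(\widehat\mu_i-\mu_i)^2].
$$
By independence,
$$
\Delta(\boldsymbol\mu):=R(\boldsymbol\mu,\boldsymbol A^t\widehat{\boldsymbol\mu})-\rho
=-\sum_iq_{ii}D_i(\mu_i)+\sum_{i\ne j}q_{ij}B_i(\mu_i)B_j(\mu_j), \tag{2.3}
$$
where the second sum is over ordered pairs. By Lemma 2.1, minimaxity means that $\Delta\le0$ on $\Omega$.

**Proposition 2.1** (Kubokawa and Strawderman (2011)) *Let the errors be independent and centered, with arbitrary densities of finite variance, and let $\boldsymbol A$ be any real $k\times\ell$ matrix.*

(1) *$\widehat{\boldsymbol\theta}^{GB}$ is minimax if and only if* (SC) *holds.*

(2) *$\widehat{\boldsymbol\theta}^{TR}$ is minimax if* (SC) *holds. It is also minimax for $\boldsymbol A^t=(1,1)$, where* (SC) *fails.*

**Proof.** For part (1), we have $B_i\ge0$ because $g_i\ge0$, and $D_i\ge0$ by Lemma 2.2. Since $q_{ii}\ge0$, condition (SC) makes every term of (2.3) nonpositive.

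Conversely, $0\le g_i(Z_i+\mu_i)\le g_i(Z_i)\in L^2$. By dominated convergence and the equality case of Lemma 2.2, the pair $(B_i,D_i)$ tends to $(E[g_i(Z_i)],0)$ as $\mu_i\downarrow0$, and to $(0,0)$ as $\mu_i\to\infty$. Fix $i\ne j$, let $\mu_i,\mu_j\downarrow0$, and send the other coordinates to infinity. Then
$$
\Delta(\boldsymbol\mu)\to2q_{ij}\,E[g_i(Z_i)]\,E[g_j(Z_j)].
$$
Both expectations are positive, since $g_i(Z_i)\ge\max\{-Z_i,0\}$ and $P(Z_i<0)>0$. Thus minimaxity forces $q_{ij}\le0$.

For part (2), the error of $\widehat\mu_i^{TR}$ is $Z_i+V_i$ with $V_i=\max\{-Z_i-\mu_i,0\}$. Hence $B_i=E[V_i]\ge0$ and $D_i=E[V_i^2+2\mu_iV_i]\ge B_i^2$. So (SC) again gives $\Delta\le0$. For $\boldsymbol A^t=(1,1)$, we get $\Delta\le-(B_1-B_2)^2\le0$. ■

**Remark 2.1** Both lemmas adapt classical ideas. Averaging the risk over large sets underlies Girshick and Savage (1951) and Kiefer (1957). In Lemma 2.1, restricting to $K_n$ is what removes the Bayes estimators from that argument. Truncating and integrating over level sets is the usual way to prove the maximal inequalities of Hardy and Littlewood (1930) and Doob (1953). Formula (2.2) is related to the IERD by the substitution $t=g(w)$. Working in $t$ removes $g'$ and the improper integral, and yields square integrability at the same time. The equality in Lemma 2.2 is a case of the known isometry property of the identity minus the Hardy operator; see Klaassen and Wellner (2020). None of these results is assumed above.

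## 3 Minimaxity of General and Truncated Estimators

### 3.1 A chord condition

Consider componentwise estimators with finite risks that satisfy the following condition.

**(L)** Each $B_i(\mu)$ and $D_i(\mu)$ tends to zero as $\mu\to\infty$, and has a finite limit, denoted by $B_i(0)$ or $D_i(0)$, as $\mu\downarrow0$.

The necessary condition of Kubokawa and Strawderman (2011) is
$$
(\mathbf{NC}):\qquad
\Delta_C:=-\sum_{i\in C}q_{ii}D_i(0)+\sum_{i,j\in C,\ i\ne j}q_{ij}B_i(0)B_j(0)\le0
\quad\text{for all } C\subseteq\{1,\dots,k\}.
$$
They establish its sufficiency, under a monotonicity hypothesis, from the sign changes of the partial derivatives of $\Delta$. It is enough that each curve $\mu\mapsto(B_i(\mu),D_i(\mu))$ lie above the chord joining its endpoints:

**(CH)** For each $i$ and $\mu>0$, there is $p\in[0,1]$ with $B_i(\mu)=pB_i(0)$ and $D_i(\mu)\ge pD_i(0)$.

**Proposition 3.1** *Under* (L)*, condition* (NC) *is necessary for minimaxity of $\boldsymbol A^t\widehat{\boldsymbol\mu}$. Under* (L) *and* (CH)*, it is necessary and sufficient.*

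**Proof.** The number $\Delta_C$ is the limit of $\Delta(\boldsymbol\mu)$ as the coordinates in $C$ tend to zero and the others tend to infinity. This gives necessity. For sufficiency, fix $\boldsymbol\mu$ and take $p_1,\dots,p_k$ from (CH). As in the usual probabilistic form of multilinear interpolation, let $C$ be a random set containing each $i$ independently with probability $p_i$. By (2.3),
$$
\Delta(\boldsymbol\mu)\le-\sum_ip_iq_{ii}D_i(0)+\sum_{i\ne j}p_ip_jq_{ij}B_i(0)B_j(0)=E[\Delta_C]\le0.\qquad■
$$

**Remark 3.1** This contains Proposition 3.1 of Kubokawa and Strawderman (2011). With the differentiation under the expectation used there, its hypotheses say that $B_i'<0$ and that $H_i=D_i'/(2B_i')$ is nondecreasing. Then $D_i$ is a concave function of $B_i$, which gives (CH). For $\widehat\mu_i^{GB}$, they verify the monotonicity of $H_i$ only in the normal case. Condition (CH) holds for this estimator for every density of finite variance, since $0\le B_i(\mu)\le B_i(0)$ and $D_i(\mu)\ge0=D_i(0)$.

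### 3.2 Truncated estimators

For $\gamma>0$, let $\widehat\mu_i^{TR\gamma}=X_i+\gamma(-X_i)_+$, where $x_+=\max\{x,0\}$. The choice $\gamma=1$ gives $\widehat\mu_i^{TR}$. Condition (L) holds by dominated convergence, with
$$
B_i(0)=\gamma E[(-Z_i)_+],\qquad D_i(0)=\gamma(2-\gamma)E[(-Z_i)_+^2].
$$

**Proposition 3.2** *Suppose that $0<\gamma\le2$, or that $\gamma>2$ and every $f_i$ is log-concave. Then $\boldsymbol A^t\widehat{\boldsymbol\mu}^{TR\gamma}$ is minimax if and only if* (NC) *holds.*

**Proof.** We check (CH), dropping the index $i$. For $\mu>0$, put $W=-Z$, $U=W_+$, $V=(W-\mu)_+$ and $p=E[V]/E[U]\in[0,1)$. Then $B(\mu)=pB(0)$. Since $D(\mu)=E[\gamma V(2W-\gamma V)]$ and $WV=V^2+\mu V$,
$$
\begin{aligned}
D(\mu)-pD(0)&=\gamma(2-\gamma)E[W(V-pU)]+\gamma^2\mu E[V]\\
&=\gamma(2-\gamma)E[V^2-pU^2]+2\gamma\mu E[V].
\end{aligned} \tag{3.1}
$$
The variable $V-pU$ has mean zero, and $(W-w_0)(V-pU)\ge0$ for $w_0=\mu/(1-p)$. Hence $E[W(V-pU)]\ge0$, and the first line of (3.1) is nonnegative when $\gamma\le2$.

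When $\gamma>2$, let $v(w)=w\{f(-w-\mu)-pf(-w)\}$ for $w>0$, so that $\int_0^\infty v(w)\,dw=E[V-pU]=0$. Since $f$ is log-concave with mean zero, the ratio $f(-w-\mu)/f(-w)$ is nonincreasing as long as $f(-w)>0$, and $v$ vanishes afterwards. Thus there is $w_1$ with $(w-w_1)v(w)\le0$ for all $w>0$. It follows that $E[V^2-pU^2]=\int_0^\infty wv(w)\,dw\le0$, and the second line of (3.1) is nonnegative. ■

Proposition 3.4 of Kubokawa and Strawderman (2011) gives this criterion under the assumption that $f_i'/f_i$ is nonincreasing whenever $\gamma>1$. That assumption is therefore unnecessary for $1<\gamma\le2$.

## 4 Concluding Remarks

The criterion (SC) reduces to two elementary observations. A bounded error moves a large cube by a negligible fraction of its volume, which determines the minimax value. On each level set $\{G>t\}$ the error has mean at most $-t$, and exactly $-t$ when $\mu=0$. As a result, a generalized Bayes component never loses to the unbiased one, but gains nothing at the boundary, where its bias is still positive. No positive off-diagonal entry can then be offset.

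We have not treated the extension to unknown variance in Section 4.2 of Kubokawa and Strawderman (2011). Nor do we decide whether their function $H_i$ is always monotone for the generalized Bayes estimator; Proposition 3.1 covers that estimator without this property.
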